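# CONVERGENCE AND EXACT RATE OF THE ITERATIVE SCALING PROCEDURE FOR TENSORS

Claude

*Autonomous unpublished manuscript*

The iterative scaling procedure (ISP) of Deming and Stephan [4] rescales the rows and columns of a non-negative matrix in turn, so as to reach given totals. Pretzel [16] showed that it reaches them in the limit exactly when some matrix with those totals vanishes wherever the initial one does, and that the cells which tend to zero may be deleted at the start. He also treated a modified procedure in which a total is left unspecified, and reported that it is markedly slower in numerical examples. Convergence for multi-way tables is due to Csiszár [3].

The same procedure is now applied to arrays whose indices are scaled by arbitrary invertible matrices. It was developed for operators by Gurvits [6], for tensors in [19] and [2], and for totals that are not multiples of the identity in [5] and [1]. The analyses in [1] and [2] bound the least error in the totals during $n$ steps by $O(n^{-1/2})$, with explicit constants. They do not decide whether the iterates converge, or what the true rate is. More is known for matrices. Convergence is geometric when no cell vanishes (Soules [18]), and the error is always $O(1/n)$ in the feasible case (Wang [20]). Holmes [8] found the leading terms for matrices with two blocks, and for Tyler's iteration with one critical subspace.

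For gradient flows there is a fuller theory. Haiden, Katzarkov, Kontsevich and Pandit [7] discovered that the flow on a semistable quiver representation is a sum of iterated logarithms and a bounded term. Ibáñez Núñez [9] conjectured an extension to reductive groups, and Lam [13] established it. Iterated logarithms also occur in gradient descent on separable data [17]. The ISP, however, takes steps of its own choosing, and with three or more indices its slow motion is governed by a bilinear form that need not be symmetric. The comparison with approximate solutions used in [7] is then not available.

We prove here that the ISP, taken in cyclic order, converges for every feasible tensor, with any number of indices. Either it converges geometrically, or the error in the totals has exact order $1/n$. The accumulated multipliers are described, up to a unitary factor and a factor tending to the identity, by finitely many iterated logarithms. This is Theorem 1, which holds for any representation of a product of reductive groups under a non-degeneracy condition on the single steps. In a second part we find a variational formula for the constant in the slow case when there are two factors. It shows that leaving totals unspecified cannot lower that constant, provided they are still attained in the limit (Theorem 2). This confirms Pretzel's observation in the slow case, for operators as well as matrices; with four factors it can fail. All estimates are asymptotic for a fixed input.

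The alternation between slices and optimal one-parameter subgroups is taken from [7] and [9], and rests on Luna [14], Kempf [10] and Ness [15]. The additional ingredients are a version of Kempf's theorem for non-symmetric forms, and an induction which tolerates arbitrary integrable errors. At each stage of the induction we repeat, in substance, Pretzel's argument with a bounded auxiliary function.

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\log_j$ for the $j$-fold iterated logarithm.

Let $G^1,\dots,G^m$ be connected complex reductive groups with maximal compact subgroups $K^i$. The Lie algebra of $G^i$ is $\mathfrak k^i\oplus\mathfrak p^i$, where $\mathfrak p^i=\sqrt{-1}\,\mathfrak k^i$. Let $G$, $K$, $\mathfrak g$, $\mathfrak k$, $\mathfrak p$ be the products, with $K$-invariant Euclidean norms $|\cdot|$ on the algebras. We write $v^i$ for the components of $v\in\mathfrak p$. Let $V$ be a rational representation of $G$ with a $K$-invariant Hermitian product, whose real part is $\langle\ ,\ \rangle$. Elements of $\mathfrak p$ act as Hermitian operators, and $V_{\ge a}(v)$ denotes the sum of the eigenspaces of $v$ with eigenvalues at least $a$.

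The *totals* of $z\in V$ are the linear form $\mu(z)(v)=\langle z,vz\rangle$ on $\mathfrak p$. The *desired totals* are a $K$-invariant linear form $\chi$. The *error* is $\delta(z)=\mu(z)-\chi$, and $z$ is *balanced* if $\delta(z)=0$. Step $i$ of the ISP replaces $z$ by $e^{\xi/2}z$, with $\xi\in\mathfrak p^i$ chosen so that the new error vanishes on $\mathfrak p^i$. A *sweep* consists of steps $1,\dots,m$. Starting from $x$, we obtain $x_n=g_nx$ after $n$ sweeps, where $g_n$ is the product of the multipliers used.

We call $x$ *feasible* if $\chi(v)\ge0$ whenever $v\in\mathfrak p$ and $x\in V_{\ge0}(v)$. We call the problem *regular* if, whenever $z\in\overline{Gx}$ and $\delta(z)$ vanishes on $\mathfrak p^i$, no non-zero element of $\mathfrak p^i$ annihilates $z$.

For matrices, $G^1$ and $G^2$ are the diagonal groups and the entries of $x$ are the square roots of the cells. By Farkas's lemma, feasibility is then Pretzel's condition. For tensors, take
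$$V=\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_m}\otimes\mathbb C^{d_0},\qquad G^i=GL(d_i),\qquad \chi(v)=\sum_i \operatorname{tr}(v^i)/d_i .$$
Here $\mu(z)(v)=\sum\operatorname{tr}(v^i\rho^i)$, where $\rho^i$ is the Gram matrix of the slices of $z$ in direction $i$. Step $i$ applies $(d_i\rho^i)^{-1/2}$ to the $i$th index, and the last index is left unscaled. Feasibility is the Hilbert–Mumford condition that $x$ lie outside the null cone of $\prod SL(d_i)$. The case $m=2$ is operator scaling. These problems are regular because the desired totals are positive definite.

The form $\chi$ extends to a homomorphism $G\to\mathbb R$ by $\chi(ke^{v/2})=\chi(v)$ for $k\in K$, $v\in\mathfrak p$. Our auxiliary function is that of Kempf and Ness [11],
$$F(g)=\|gx\|^2-\chi(g).$$

THEOREM 1. *Suppose the problem is regular. The ISP is defined and converges to a balanced point $y$ if and only if $x$ is feasible. In that case there are $k_n\in K$, $g_\infty\in G$, and commuting, linearly independent $w_1,\dots,w_d\in\mathfrak p$ annihilating $y$, such that*
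$$g_n=k_n\,(1+o(1))\,\exp\Big(-\tfrac12\sum_{j=1}^d w_j\log_j n\Big)\,g_\infty. \tag{1}$$
*Exactly one of the following holds.*

(i) *The orbit $Gx$ contains a balanced point, $d=0$, and $x_n$ converges geometrically.*

(ii) *The orbit contains no balanced point, $d\ge1$, $|\delta(x_n)|\asymp1/n$, and*
$$\|x_n-y\|^2\sim F(g_n)-\inf F\sim\frac{\kappa}{n},\qquad \kappa=\tfrac12\sum_i\|w_1^i\,y\|^2>0 .$$

*In case* (ii), *for a suitable $G$-conjugate $w'$ of $w_1$, the point $x^0=\lim_{s\to\infty}e^{-sw'}x$ exists and lies in $Gy$. The ISP started at $x^0$ converges geometrically to a point of $Ky$.*

For matrices $x^0$ is $x$ with the vanishing cells deleted. In case (i) we put $\kappa=0$.

We use two standard facts. First, for $v\in\mathfrak p$ the parabolic subgroup $P(v)$ with Lie algebra $\mathfrak g_{\ge0}(v)$ preserves each $V_{\ge a}(v)$, and $G=KP(v)$. Thus
$$gV_{\ge a}(v)=V_{\ge a}(\operatorname{Ad}_kv)\qquad(g=kp,\ p\in P(v)). \tag{2}$$
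Second, $s\mapsto F(e^{sv/2}g)$ has derivative $\delta(z)(v)$ and second derivative $\|vz\|^2$, where $z=e^{sv/2}gx$. Hence
$$F(ke^{v/2}g)\ge F(g)+\delta(gx)(v). \tag{3}$$

Necessity in Theorem 1 follows from (2). If $x\in V_{\ge0}(v)$, then $\mu(gx)$ is non-negative on some $K$-conjugate of $v$. So $\chi(v)\ge0$ whenever there are points of $Gx$ with arbitrarily small error.

Before proving the rest we state three lemmas. They, and Propositions 1–4, concern a single connected reductive group, and will be applied to subgroups of $G$.

LEMMA 1. *If $x$ is feasible, then $F(g)\ge\frac12\|gx\|^2-C$.*

*Proof.* Every element of $\mathfrak p$ is $K$-conjugate into a fixed maximal abelian subspace $\mathfrak a$. By Farkas's lemma, feasibility says that for every $k\in K$ the restriction of $\chi$ to $\mathfrak a$ lies in the cone spanned by the weights occurring in $kx$. There are finitely many such cones, and they are rational. So $\chi$ is a non-negative combination of functions $\log|\theta|^2$, where $\theta$ is a character of $G$ for which $x$ is feasible.

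By (2), such a $\theta$ pairs non-negatively with every one-parameter subgroup $\lambda$ for which $\lim_{s\to0}\lambda(s)x$ exists. King's criterion [12, Proposition 2.5] then gives a polynomial $f$ and an integer $r\ge1$ with $f(gx)=\theta(g)^rf(x)\ne0$. Therefore $\chi(g)\le C\log(2+\|gx\|)$, which suffices.

LEMMA 2. *If $z_n\to y$, $z_n'\to y'$ and $z_n'\in Gz_n$, with $y$ and $y'$ balanced, then $y'\in Ky$. If $0\in\overline{Gx}$, then $|\mu(z)|\ge c\|z\|^2$ on $Gx$.*

*Proof.* We use $G=K\exp(\mathfrak a)K$, pass to a subsequence, and translate by $K$. We may then assume that $z_n'=e^{a_n}z_n$ with $a_n\in\mathfrak a$. In terms of weight components,
$$\sum_\omega\big(\|y'_\omega\|^2-\|y_\omega\|^2\big)\,\omega(a_n)=\mu(y')(a_n)-\mu(y)(a_n)=0 .$$
If a bracket is non-zero, then $\omega(a_n)$ has the same sign for large $n$. So every bracket is zero. Corresponding components of $z_n$ and $z_n'$ differ by positive factors, and hence $y=y'$.

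If the second assertion failed, there would be $z_n\in Gx$ with $z_n/\|z_n\|$ tending to a unit vector with zero totals. The orbit of each $z_n/\|z_n\|$ contains arbitrarily small points. This contradicts the first assertion with $\chi=0$.

Thus all bounded sequences in $Gx$ whose errors tend to zero approach one and the same $K$-orbit.

A *positive form* is a bilinear form $\beta$ on $\mathfrak p$, not necessarily symmetric, with $\beta(v,v)>0$ for $v\neq0$. For $w\in\mathfrak p$ let $L$ be the centralizer of $w$, a connected reductive group, and put $\mathfrak p_L=\mathfrak p\cap\operatorname{Lie}L$.

LEMMA 3. *Let $\beta$ be a $K$-invariant positive form, and let $x\neq0$, $0\in\overline{Gx}$. Put $W=\{v\in\mathfrak p: x\in V_{\ge1}(v)\}$. There is a $w\in W$ such that the component $\bar x$ of $x$ in the eigenspace $\{z:wz=z\}$ is feasible for $L$, with desired totals $\chi_w=\beta(\cdot,w)$. If $\beta$ is symmetric, $w$ may be taken to minimize $\beta(v,v)$ on $W$.*

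*Proof.* Write $\beta=S+A$, with $S$ symmetric and $A$ skew. Identify $\mathfrak p$ with $\mathfrak k$. By invariance $A([a,b],e)$ is symmetric in $b,e$. It is also skew in $a,b$, so it vanishes. Hence $A$ depends only on the components $v_0$ of its arguments in the centre.

The set $W$ is non-empty by the Hilbert–Mumford theorem. It is closed, since $v\in W$ means $\|e^{-sv}x\|\le e^{-s}\|x\|$ for all $s\ge0$. For central $a\in\mathfrak p$ define
$$\psi(a)=\min\{\tfrac12S(v,v):v\in W,\ v_0=a\},$$
with value $+\infty$ if the set is empty. Then $\psi$ is lower semicontinuous, and $\psi(a)\ge c|a|^2$.

We show that $\psi$ is convex, by Kempf's argument [10]. Extend $S$ to a $G$-invariant complex bilinear form on $\mathfrak g$. Given $v,v'\in W$, the groups $P(v)$ and $P(v')$ contain a common maximal torus. Conjugating $v$ by $P(v)$ and $v'$ by $P(v')$, we move both into the real span of its cocharacters, on which $S$ is positive definite. This changes neither their spaces $V_{\ge1}$, nor their central components, nor their $S$-lengths. A convex combination $v''$ of the new elements satisfies $x\in V_{\ge1}(v'')$. It is conjugate to an element of $\mathfrak p$, and so by (2) to an element of $W$. Convexity follows.

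The function $\psi(a)-\psi(a')-A(a',a)$ is convex in $a$, concave in $a'$, and skew. Apply the minimax theorem on the compact convex set $\{\psi\le R\}$. It gives $a_R$ with $\psi(a_R)\le\psi(a')+A(a',a_R)$ for all $a'$ in that set. Fixing one $a'$ shows that $a_R$ stays bounded as $R\to\infty$. A limit point $a$ satisfies the inequality for all $a'$.

Let $w\in W$ attain $\psi(a)$. Then $w$ minimizes $v\mapsto\frac12S(v,v)+A(v,w)$ on $W$. Suppose that $v\in\mathfrak p_L$ and $\bar x\in V_{\ge0}(v)$. Then $w+\varepsilon v\in W$ for small $\varepsilon>0$, and differentiation gives $S(v,w)+A(v,w)\ge0$. This is the required feasibility.

The proof of Theorem 1 now proceeds through five propositions about paths. A *path* is a locally Lipschitz map $g(t)$ from an interval into $G$. Its *velocity* $\xi$ is twice the $\mathfrak p$-component of $\dot gg^{-1}$, so that $\dot F=\delta(gx)(\xi)$. Multiplying a path on the left by a path in $K$ conjugates $\xi$ and $\delta(gx)$ alike. We can use this freedom to arrange that $\dot gg^{-1}\in\mathfrak p$.

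Let $y$ be balanced. Write $K_y$ for its stabilizer in $K$, and $H$ for the identity component of its stabilizer in $G$, with Lie algebra $\mathfrak h$. Put $\mathfrak p_y=\mathfrak p\cap\mathfrak h$ and $N=(\mathfrak gy)^\perp$. Given a $K_y$-invariant positive form $\beta$, put
$$\mathfrak m=\{\eta\in\mathfrak p:\beta(v,\eta)=0\text{ for all }v\in\mathfrak p_y\}.$$
This is a $K_y$-invariant complement of $\mathfrak p_y$, and $\|\eta y\|\ge c|\eta|$ on it.

PROPOSITION 1. *The group $H$ is reductive and preserves $N$. There is a neighbourhood of $Ky$, the* tube, *such that every path for which $gx$ stays in the tube can be written*
$$g=k\,e^{\eta/2}\,h\,g_*,\qquad g_*x=y+x'. \tag{4}$$
*Here $g_*\in G$ and $x'\in N$ are constant, $k$, $\eta$, $h$ are paths in $K$, $\mathfrak m$, $H$, and $X=2\dot hh^{-1}\in\mathfrak p_y$.*

*Suppose also that $gx$ approaches $Ky$ as $t\to\infty$. Put $\nu=hx'$ and $\sigma=|\eta|+\|\nu\|^2$, and let $\hat\xi$, $\hat\delta$ be the conjugates of $\xi$, $\delta(gx)$ by $k^{-1}$. Then $\sigma\to0$, and for large $t$ and unit vectors $v\in\mathfrak p_y$ the following hold.*

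(a) *$\sigma\asymp|\delta(gx)|$, and $\hat\delta(v)=\mu(\nu)(v)+O(\sigma^2)$.*

(b) *$F(g)=F_\infty+\|\nu\|^2+E$, where $F_\infty$ is constant and $-C\|\nu\|^4\le E\le C\sigma^2$.*

(c) *$|\dot\eta|+|X|=O(|\xi|)$, and $\beta(v,X)=\beta(v,\hat\xi)+O(|\eta||\xi|)$. If $\dot gg^{-1}\in\mathfrak p$, then $\dot k=O(|\eta||\xi|)$.*

*Proof.* For $Y\in\mathfrak g$ we have $\|Y^*y\|^2-\|Yy\|^2=\chi([Y,Y^*])=0$. So $\mathfrak h$ is closed under adjoints. It follows that $H$ is reductive and preserves $N$, and that $V=\mathfrak ky\oplus\mathfrak my\oplus N$. By the tubular neighbourhood theorem,
$$(k,\eta,\nu)\mapsto ke^{\eta/2}(y+\nu)$$
identifies a neighbourhood of the zero section of $K\times_{K_y}(\mathfrak m\oplus N)$ with a neighbourhood of $Ky$. Lift $gx$ to a path $(k,\eta,\nu)$, and define $g_*$ and $h$ by (4), with $h=1$ at the initial time.

For small $\nu\in N$,
$$Y\in\mathfrak g,\ \ Y(y+\nu)\in N\quad\Longrightarrow\quad Y\in\mathfrak h. \tag{5}$$
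Indeed, the component $Y'$ of $Y$ orthogonal to $\mathfrak h$ satisfies $Y'y+Y'\nu\in N$, and so $c|Y'|\le\|Y'y\|\le C|Y'|\,\|\nu\|$. Now $\dot hh^{-1}(y+\nu)=\dot\nu\in N$, so (5) gives $h\in H$, and then $\nu=hx'$. Changing the lift by a path in $K\cap H$ makes $X\in\mathfrak p_y$.

For (a), write $e^{\eta/2}(y+\nu)=y+u$, where $u=\nu+\frac12\eta y+O(|\eta|^2+|\eta|\|\nu\|)$. For every $v\in\mathfrak p$ we have $\hat\delta(v)=2\langle vy,u\rangle+\langle u,vu\rangle$. Since $\langle vy,\nu\rangle=0$, this gives $\hat\delta=O(\sigma)$. The choice $v=\eta$ gives $|\eta|\le C(|\hat\delta|+\|\nu\|^2)$.

If $v\in\mathfrak p_y$, then $vy=0$ and $v\nu\in N$, and we obtain $\hat\delta(v)=\langle\nu,v\nu\rangle+O(\sigma^2)$. Since $hx'\to0$, Lemma 2 for $H$ now gives $\|\nu\|^2\le C(|\hat\delta|+\sigma^2)$. Hence $\sigma\le C|\hat\delta|$.

For (b), note that $\chi(h)=0$, because $\chi=\mu(y)$ vanishes on $\mathfrak p_y$. Also $\langle y,\nu\rangle=\langle y,x'\rangle$ is constant and tends to zero, so it is zero. Expanding
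$$F=\langle y+\nu,e^\eta(y+\nu)\rangle-\chi(\eta)-\chi(g_*)$$
gives $E=\langle\nu,\eta\nu\rangle+\frac12\|\eta y\|^2+o(|\eta|^2)$, and both bounds follow.

For (c), take the $\mathfrak p$- and $\mathfrak k$-components of
$$k^{-1}\dot gg^{-1}k=k^{-1}\dot k+\tfrac12(\dot\eta+X)+O\big(|\eta|(|\dot\eta|+|X|)\big),$$
and use $\beta(v,\dot\eta)=0$. This proves the proposition.

Now let $\beta$ be a $K$-invariant positive form. A path on a half-line is a *descent* for $(G,x,\chi,\beta)$ if
$$\varepsilon=\beta(\cdot,\xi)+\delta(gx)$$
is integrable. It is a *null descent* if moreover $\chi=0$ and $0\in\overline{Gx}$. These properties are unaffected by left multiplication by a path in $K$.

PROPOSITION 2. *For a descent with $x$ feasible, $gx$ approaches the $K$-orbit of a balanced point $y$, and the path $h$ in* (4) *is a null descent for $(H,x',0,\beta)$.*

*Proof.* Write $\delta=\delta(gx)$. Since $\beta$ is positive,
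$$\dot F=\delta(\xi)\le-c|\delta|^2+C|\delta||\varepsilon| .$$
By Lemma 1, $|\delta|\le C(F+C)$. Gronwall's inequality shows that $F$, and therefore $gx$, is bounded. Integration then shows that $\delta\in L^2$.

We may assume that $\dot gg^{-1}\in\mathfrak p$. Then the derivative of $gx$ lies in $L^\infty+L^1$, so $\delta$ is uniformly continuous and tends to zero. Lemma 2 supplies $y$. By (a) and (c), on $\mathfrak p_y$ we have
$$\beta(\cdot,X)+\mu(\nu)=O(|\varepsilon|+|\delta|^2),$$
which is integrable.

The next proposition shows that a null descent, viewed in logarithmic time, is a descent towards new totals.

PROPOSITION 3. *Let $g$ be a null descent with $x\ne0$, and take $w$, $L$, $\bar x$ from Lemma 3. Then*
$$g(t)=k(t)\,(1+o(1))\,e^{-(\log t)w/2}\,l(\log t),$$
*where $k(t)\in K$ and $l$ is a descent for $(L,\bar x,\chi_w,\beta)$. Moreover $t\|g(t)x\|^2\to\beta(w,w)$.*

*Proof.* Use $\tau=\log t$ as time, and let primes and velocities refer to $\tau$. Let $U$ be the unipotent radical of $P(w)$, with Lie algebra $\mathfrak u$. Since $G=KP(w)$, after left multiplication by a path in $K$ we may assume that
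$$g=u\,e^{-\tau w/2}\,l,\qquad u\in U,\quad l\in L,\quad \zeta=2l'l^{-1}\in\mathfrak p_L .$$
Then $g'g^{-1}=\frac12(\zeta-w)+Y$ with $Y\in\mathfrak u$, and the velocity $\xi$ satisfies $\xi+w=\zeta+Y+Y^*$. The space of all elements $Y+Y^*$ is $\beta$-orthogonal to $\mathfrak p_L$ on both sides, by invariance under $\exp(\sqrt{-1}\,\mathbb Rw)$.

Put $z=e^{\tau/2}gx$ and $\tilde\delta=\mu(z)-\chi_w$. Integrability of the error term survives the change of time, so
$$\beta(\cdot,\xi+w)+\tilde\delta=\tilde\varepsilon\in L^1(d\tau). \tag{6}$$
We have $z=l\bar x+z_>$, where $z_>$ lies in the eigenspaces of $w$ with eigenvalues greater than 1. Consider
$$\Lambda=\|z\|^2-\chi_w(l).$$
Lemma 1, applied to $L$ and $\bar x$, gives $\Lambda\ge\frac12\|z\|^2-C$. Since $\chi_w(\zeta)=\chi_w(\xi+w)$,
$$\Lambda'=\tilde\delta(\xi+w)-\big(\mu(z)(w)-\|z\|^2\big)\le-c|\tilde\delta|^2+C|\tilde\delta||\tilde\varepsilon|-c\|z_>\|^2 .$$
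As in Proposition 2, $\Lambda$ is bounded, and both $\tilde\delta$ and $z_>$ lie in $L^2$. On $\mathfrak p_L$ we have $\mu(z)=\mu(l\bar x)+O(\|z_>\|^2)$. Restricting (6) to $\mathfrak p_L$ therefore shows that $l$ is a descent. Equation (6) also shows that $\zeta$ and $Y$ lie in $L^2+L^1$.

It remains to control $u$. As the integer $j$ tends to infinity, the last fact gives
$$g(\tau)g(j)^{-1}=(1+o(1))\,e^{-(\tau-j)w/2}$$
in $P(w)$, uniformly for $j\le\tau\le j+1$. Hence $u(\tau)=u_0\,b\,u(j)\,b^{-1}$, where $u_0\to1$ in $U$ and $b=(1+o(1))e^{-(\tau-j)w/2}\in L$.

Give $U$ the left-invariant Riemannian metric defined by the norm on $\mathfrak u$. The eigenvalues of $w$ on $\mathfrak u$ are positive. So for large $j$ conjugation by $b$ has Lipschitz constant at most 2, and at most a fixed $\theta<1$ when $\tau=j+1$. The distances $r_j$ from $1$ to $u(j)$ thus satisfy $r_{j+1}\le\theta r_j+o(1)$. It follows that $u(\tau)\to1$.

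Finally, $\zeta\in L^2+L^1$ implies that the operator norm of $l$ on $V$ is $e^{o(\tau)}$. Hence $u^{-1}z-l\bar x=e^{\tau(1-w)/2}\,l\,(x-\bar x)\to0$. By Proposition 2,
$$\|l\bar x\|^2=\mu(l\bar x)(w)\to\chi_w(w)=\beta(w,w),$$
and the last assertion follows.

PROPOSITION 4. *Every null descent has an expansion of the form* (1), *with $t$ in place of $n$ and with commuting, linearly independent $w_j\in\mathfrak p$. If $x=0$ then $d=0$; otherwise $w_1=w$.*

*Proof.* If $x=0$ the velocity is integrable. So the path converges once we arrange that $\dot gg^{-1}\in\mathfrak p$.

For $x\neq0$ we use induction on $\dim G$. Apply Proposition 3, and then Proposition 2 to $l$. We obtain $l=ke^{\eta/2}hg_*$ within $L$, where $\eta\to0$ and $h$ is a null descent in the connected stabilizer $H_1\subset L$ of a point $\bar y$. This point satisfies $w\bar y=\bar y$ and $\|\bar y\|^2=\beta(w,w)>0$. Hence $w\notin\operatorname{Lie}H_1$ and $\dim H_1<\dim G$.

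By induction $h(\tau)$ has an expansion, with exponents $w_2,\dots,w_d\in\operatorname{Lie}H_1$. All the factors of $l$ commute with $w$. Substituting $\tau=\log t$ gives the result.

We now return to the ISP.

PROPOSITION 5. *Suppose the problem is regular and $x$ is feasible. Then each step is uniquely defined, $x_n$ converges to a balanced point $y$, and $\delta(x_n)=O(1/n)$. The $g_n$ lie on a path of the form* (4) *with $k\to1$, in which $h$ is a null descent for $(H,x',0,\beta)$ with*
$$\beta(v,\xi)=\sum_{i\ge j}\langle v^iy,\xi^jy\rangle .$$
*Furthermore $x_n=y+\nu(n)+O(1/n)$ and $F(g_n)-\inf F=\|\nu(n)\|^2+O(n^{-2})$. If $x'=0$, the convergence is geometric.*

*Proof.* By Lemma 1 the closure $\Omega$ of $\{gx:F(g)\le F(1)\}$ is compact. Let $F(g)\le F(1)$, and let $e$ be the norm of the restriction of $\delta(gx)$ to $\mathfrak p^i$. There are two cases.

If $e$ is bounded away from zero, an element of $G^i$ decreases $F$ by a definite amount, because the second derivatives are bounded near $\Omega$.

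If $e$ is small, regularity and compactness show that $\xi\mapsto F(e^{\xi/2}g)$ is uniformly strictly convex on a fixed ball about $0$ in $\mathfrak p^i$. It then has a critical point with $|\xi|\asymp e$, at which $F$ has decreased by at least $c|\xi|^2$.

Since $F$ is bounded below, repeated use of the first case leads to the second. So the step exists, and by (3) it minimizes $F$ on $G^ig$. It is unique, because at a minimum the second derivative is positive in every non-zero direction of $\mathfrak p^i$.

Write $x_{n+1}=e^{\xi_n/2}x_n$, where $\xi_n^i$ is the $i$th step of the sweep. The decreases in $F$ are summable. So eventually only the second case occurs, $\xi_n\to0$, and $F(g_n)-F(g_{n+1})\ge c|\xi_n|^2$. Put $\beta_z(v,\xi)=\sum_{i\ge j}\langle v^iz,\xi^jz\rangle$ and $\delta_n=\delta(x_n)$. Taylor expansion of the equations defining the steps gives
$$\beta_{x_n}(\cdot,\xi_n)+\delta_n=O(|\xi_n|^2). \tag{7}$$
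Hence $\delta_n\to0$, and $x_n$ approaches an orbit $Ky$ of balanced points. The form $\beta=\beta_y$ is $K_y$-invariant. It is positive by regularity, since
$$2\beta(v,v)=\|vy\|^2+\sum_i\|v^iy\|^2. \tag{8}$$
It follows from (7) that $|\xi_n|\asymp|\delta_n|$.

Set $g(t)=e^{(t-n)\xi_n/2}g_n$ on $[n,n+1]$, and apply Proposition 1 from some large time on. Let $D_n=F(g_n)-F_\infty$, which decreases to zero. By (a) and (b), $D_n\le C|\delta_n|$, and so
$$D_n-D_{n+1}\ge c|\delta_n|^2\ge cD_n^2 .$$
Thus $D_n=O(1/n)$, and (b) gives $\|\nu(n)\|^2=O(1/n)$. By (c), $\|\nu\|^2$ changes by $O(|\delta_n|/n)$ during sweep $n$. Therefore
$$E(n)-E(n+1)\ge c|\delta_n|^2-C|\delta_n|/n\ge\tfrac12c|\delta_n|^2-C/n^2. \tag{9}$$
Since $E(n)\le C|\delta_n|^2$, we get $E(n+1)\le\theta E(n)+C/n^2$ for some $0<\theta<1$. Hence $E(n)\le C/n^2$. The lower bound in (b) gives $E(n)\ge-C/n^2$, and now (9) gives $\delta_n=O(1/n)$.

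On $[n,n+1]$ we consequently have
$$\eta,\ X=O(1/n),\qquad \nu=O(n^{-1/2}),\qquad \dot k=O(n^{-2}).$$
So $k$ tends to a limit $k_\infty$, with error $O(1/n)$. Replacing $y$ by $k_\infty y$ and conjugating, we may assume that $k_\infty=1$. Then $x_n=y+\nu(n)+O(1/n)$, and $\beta_{x_n}=\beta+O(n^{-1/2})$. By (c), (7) and (a), on $\mathfrak p_y$ and for $t\in[n,n+1]$,
$$\beta(\cdot,X(t))=\beta(\cdot,\xi_n)+O(n^{-2})=-\delta_n+O(n^{-3/2})=-\mu(\nu(t))+O(n^{-3/2}).$$
Thus $h$ is a null descent.

For fixed $g$, write $gg_n^{-1}=ke^{v/2}$. Then $|v|\le C+\sum_{j<n}|\xi_j|=O(\log n)$. Inequality (3) gives $F(g)\ge F(g_n)-O(n^{-1}\log n)$, and hence $F_\infty=\inf F$.

If $x'=0$, then $D_n=E(n)\le C|\delta_n|^2\le C(D_n-D_{n+1})$. So $D_n$ and $\xi_n$ decay geometrically. This concludes the proof.

We can now finish the proof of Theorem 1. Expansion (1) follows from Propositions 4 and 5. If $x'=0$, then $y\in Gx$ and we are in case (i).

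Suppose that $x'\ne0$. Proposition 3 gives $n\|\nu(n)\|^2\to\beta(w_1,w_1)$, and by (8) this limit is $\kappa$. Together with (a) and Proposition 5, this yields all the estimates in (ii). By (5), the stabilizer of $y+\nu$ has Lie algebra contained in $\mathfrak h$. The inclusion is proper, since $\nu\ne0$ and $0\in\overline{H\nu}$. So $\dim Gx>\dim Gy$, and by Lemma 2 the orbit $Gx$ contains no balanced point.

Finally, $g_*x=y+x'$ with $x'\in V_{\ge1}(w_1)$. We may therefore take $w'=\operatorname{Ad}_{g_*^{-1}}w_1$, so that $x^0=g_*^{-1}y$. Case (i) and Lemma 2 apply to this point, and Theorem 1 is proved.

The generality of the theorem allows us to treat totals that are not multiples of the identity, for which [5] and [1] use triangular multipliers.

COROLLARY. *Let $T^1,\dots,T^m$ be positive diagonal matrices with non-increasing diagonal entries. Scale the indices of a tensor in cyclic order, using at step $i$ the lower triangular matrix with positive diagonal that makes $\rho^i=T^i$. If the errors $\sum_i\|\rho^i(x_n)-T^i\|$ tend to zero, then either they do so geometrically or they have exact order $1/n$.*

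*Proof.* We use a linear form of the shifting trick (see [1]). Consider one index, of dimension $d$, with desired diagonal $\lambda_1,\dots,\lambda_d$. For each $j<d$ with $a_j=\lambda_j-\lambda_{j+1}>0$, adjoin to $V$ a summand $\bigwedge^{d-j}\mathbb C^d$, with initial vector $u_j=e_{j+1}\wedge\dots\wedge e_d$. Adjoin to $G^i$ a factor $\mathbb C^*$ that scales this summand only. Let the desired totals be $\lambda_1I$ for $GL(d)$ and $a_j$ for the new factors.

On the orbit closure, the non-zero $u_j$ represent nested subspaces, with orthogonal projections $P_j$. Balance on $\mathfrak p^i$ means that $\|u_j\|^2=a_j$ and $\rho^i=\lambda_1I-\sum a_jP_j$. This matrix is unitarily conjugate to $T^i$, so the enlarged problem is regular. For the initial subspaces it equals $T^i$.

Lower triangular matrices preserve those subspaces. Hence the triangular procedure, with the $u_j$ renormalized at each step, agrees with the ISP for the enlarged problem up to elements of $K$, and their errors are comparable. If these tend to zero the enlarged problem is feasible, and Theorem 1 applies.

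We turn to unspecified totals. To leave some totals unspecified is to replace each $G^i$ by a connected reductive subgroup closed under adjoints, and to restrict $\chi$. We call the result a *modified* procedure. Pretzel's modification fixes the multiplier of one column; the omitted total is then implied by the others.

THEOREM 2. *Let $m=2$, let the problem be regular, and let $x$ be feasible. Then*
$$\kappa=\min\|v^1z\|^2, \tag{10}$$
*where $z$ ranges over the balanced points, and $v$ over the elements of $\mathfrak p$ such that $vz=0$ and $Gx$ meets $z+V_{\ge1}(v)$. In particular $\kappa$ depends on $x$ only through its orbit. If a regular modified procedure converges to a point having all the original totals, then its constant $\kappa'$ satisfies $\kappa'\ge\kappa$.*

*Proof.* For $v,\xi\in\mathfrak p_y$ we have $\xi^1y+\xi^2y=0$, and hence $\beta(v,\xi)=\langle v^1y,\xi^1y\rangle$. This form is symmetric. In case (i) the pair $(y,0)$ proves (10), so assume case (ii). By Lemma 3 we may take $w_1$ to minimize $\beta(v,v)$ on
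$$W=\{v\in\mathfrak p_y:x'\in V_{\ge1}(v)\}.$$
The pair $(y,w_1)$ is allowed in (10), and it gives the value $\kappa$.

Let $(z,v)$ be any allowed pair, with $\gamma x\in z+V_{\ge1}(v)$. Since $e^{-sv}\gamma x\to z$, Lemma 2 gives $z\in Ky$, and we may assume that $z=y$. The decomposition $V=\mathfrak gy\oplus N$ is invariant under $v$. Therefore $(Y,\nu)\mapsto e^Y(y+\nu)$ is a submersion at the origin from $\mathfrak g_{\ge1}(v)\times(N\cap V_{\ge1}(v))$ to $y+V_{\ge1}(v)$. Replacing $\gamma$ by a suitable $e^{-Y}e^{-sv}\gamma$, we may assume that
$$\gamma x=y+\nu_0,\qquad \nu_0\in N\cap V_{\ge1}(v).$$
Put $\gamma_s=e^{-sv/2}\gamma$. The error of $\gamma_sx$ decays exponentially in $s$, so (3) gives $F(\gamma_s)\to\inf F$.

The sublevel sets of $F$ are path connected, by convexity along $s\mapsto e^{sv/2}g$ for each $v\in\mathfrak p$ and the connectedness of $K$. If $F(g)$ is close to $\inf F$, then $gx$ is bounded and its error is small, since otherwise $F$ could be decreased by a definite amount. By Lemma 2, $gx$ then lies in the tube.

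For large $n$ and $s$ we can therefore continue the path of Proposition 5 from $g_n$ to $\gamma_s$ without leaving the tube. Proposition 1 gives $\gamma_s=ke^{\eta/2}hg_*$, with the same $g_*$ and $x'$ as before. But $\gamma_sx=y+e^{-sv/2}\nu_0$. Uniqueness of coordinates in the tube yields $k\in K_y$ and
$$hx'=k^{-1}e^{-sv/2}\nu_0\in V_{\ge1}(\operatorname{Ad}_{k^{-1}}v).$$
By (2), applied in $H$, some $K_y$-conjugate of $v$ lies in $W$. Thus $\|v^1y\|^2=\beta(v,v)\ge\kappa$, which proves (10).

The limit of the modified procedure, together with its first exponent (or $0$ in case (i)), is an allowed pair in (10), and it gives the value $\kappa'$. This establishes Theorem 2.

*Remark.* In the geometric case there is a corresponding statement for the linearized sweep. On $\mathfrak py$ this is $Q_2Q_1$, where $Q_i$ is the orthogonal projection onto the complement of $\mathfrak p^iy$, and its spectral radius is $\|Q_2Q_1\|^2$. If the omitted totals are redundant, so that $\mathfrak py$ is unchanged, the modification enlarges the ranges of the $Q_i$. It therefore cannot decrease the spectral radius.

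The loss in Theorem 2 can be arbitrarily large. Take the matrix $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ with row and column totals both equal to $(r_1,r_2)$. Then (10) is the minimum of $r_1a_1^2+r_2a_2^2$ subject to $a_1-a_2\ge1$, so $\kappa=r_1r_2/(r_1+r_2)$. Omitting the first column total forces $a_1=0$, and gives $\kappa'=r_2$.

Some restriction on $m$ is necessary. Take a table with three positive cells $p,a,b$, and fit in turn the totals
$$p+a=1,\qquad p+b=1,\qquad p+a+b=1,\qquad p=1 .$$
After the first sweep, each further sweep acts by
$$a\mapsto\frac{a}{1+2a},\qquad b\mapsto\frac{b(1+a)^2}{(1+b+ab)(1+2a)} .$$
So $a\sim1/(2n)$, $b\sim1/n$ and $\kappa=3/2$. The second total is implied by the other three. If it is omitted, the sweep becomes
$$a\mapsto\frac{a}{(1+a)(1+b)},\qquad b\mapsto\frac{b}{1+b}.$$
Now $b\sim1/n$ and $a\sim1/(n\log n)$, so that $\kappa'=1<\kappa$. This also shows that the higher logarithms in (1) do occur.

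We have said nothing about the behaviour of the procedure on infeasible tensors. Nor does the proof estimate how large $n$ must be, in terms of the size of the input, before the rate $1/n$ sets in.
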